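\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}[section]

\def\R{\mathbb{R}}
\def\Rmax{\mathbb{R}_{\max}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}

\begin{document}

\begin{frontmatter}
\title{Limit laws for random mean-payoff games and for tropical pseudolinear and pseudoquadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a random two-sided tropical system with $m$ rows and $n$ columns can be replaced, exactly in law, by a system that depends on only $m+n$ independent exponential variables. From this we obtain a central limit theorem for the value of a random two-player mean-payoff game, and limit laws for the optimal values of random tropical pseudolinear and pseudoquadratic problems.
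\end{abstract}
\end{frontmatter}

\section{Introduction}

Two-sided systems of tropical linear inequalities describe tropical polyhedra. By the work of Akian, Gaubert and Guterman~\cite{AGG}, solving them is equivalent to solving mean-payoff games. This equivalence was turned into optimization algorithms by Gaubert, Katz and Sergeev~\cite{GKS} for linear-fractional objectives, and by Parsons, Sergeev and Wang~\cite{PSW} for pseudolinear and pseudoquadratic ones. Such algorithms are usually tested on instances with independent random entries. The aim of this paper is to find the distribution of the answer on these instances: the value of the game and the optimal value of the problem.

We first fix the notation. On $\Rmax=\R\cup\{-\infty\}$ we write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, and these operations extend to matrices and vectors as in linear algebra. The conjugate $x^-$ of a column vector $x$ is the row vector with entries $-x_j$. The two problems posed in~\cite{PSW} are as follows.

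\begin{problem}[Pseudolinear optimization]\label{prob:lin}
For $U,V\in\Rmax^{m\times n}$, $b,d\in\Rmax^m$, $p\in\Rmax^n$ and $q\in(\R\cup\{+\infty\})^n$, minimize
\[
x^-\otimes p\oplus q^-\otimes x
\]
over all $x\in\R^n$ such that $U\otimes x\oplus b\leq V\otimes x\oplus d$.
\end{problem}

\begin{problem}[Pseudoquadratic optimization]\label{prob:quad}
For the same data and $C\in\Rmax^{n\times n}$, minimize
\[
x^-\otimes C\otimes x\oplus x^-\otimes p\oplus q^-\otimes x
\]
under the same constraints.
\end{problem}

Without the constraints, Problem~\ref{prob:lin} has the optimal value $\theta=(q^-\otimes p)/2$, by a result of Krivulin (see~\cite[Section~4]{PSW}). The experiments in~\cite[Section~6.2]{PSW} contain an unexplained observation. For $m=n$ and uniformly distributed entries, $\theta$ remains optimal in about $41\%$ of the feasible instances, and this share hardly moves as the dimension grows.

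We will see that this is one consequence of an exact description of random two-sided systems (Theorems~\ref{t:replace} and~\ref{t:exact}). All the randomness at a node of the game can be replaced by a single exponential threshold, without changing the probability that a solution exists in any given tropical cone. This holds for all $m$ and $n$ and for every continuous distribution of the entries.

For $m=n\to\infty$, the description leads to the following laws. Here the entries (including those of $q^-$) are uniform on $[-1,0]$ unless stated otherwise, $Z$ is standard normal, and $\Rightarrow$ denotes convergence in distribution.
\begin{enumerate}[1.]
\item The value $\chi$ of the mean-payoff game on the complete bipartite graph satisfies
\[
n^{3/2}\chi\Rightarrow\sqrt8\,Z .
\]
For standard normal entries, $\sqrt{n\log n}\,\chi\Rightarrow Z$ (Theorem~\ref{t:value}).
\item Conditioned on feasibility, the optimal value $\lambda^*$ of Problem~\ref{prob:lin} satisfies
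\[
-2\sqrt n\,\lambda^*\Rightarrow\min(R,\sqrt2\,|Z|),
\]
where $R$ is an independent Rayleigh variable. The conditional probability that $\lambda^*=\theta$ tends to $1-1/\sqrt3=0.4226\ldots$ (Theorem~\ref{t:lin}).
\item Conditioned on feasibility, the optimal value of Problem~\ref{prob:quad} satisfies
\[
n\lambda^*-\tfrac12\log n-\log\log n\Rightarrow-\log(\sqrt8\,|Z|)
\]
(Theorem~\ref{t:quad}).
\end{enumerate}
The limit laws are proved throughout the window $m-n=O(\sqrt n)$, in which the probability of feasibility passes from $1$ to $0$. We do not determine the fluctuations when $m/n$ tends to a limit other than $1$.

For games with one player, the value is the minimum cycle mean of a random network. Its law was studied by Mathieu and Wilson~\cite{MW} and by Ding, Sun and Wilson~\cite{DSW}, by methods based on counting light cycles. Random games with two players were considered by Allamigeon, Benchimol and Gaubert~\cite{ABG} and by Loff and Skomra~\cite{LS}, who bound the running time of algorithms. We know of no earlier limit law for the value of such a game, or for the optimal value of a tropical problem with two-sided constraints.

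Random matrix games in mixed strategies form a different model, for which see Cosson and Massouli\'e~\cite{CM} and Zhou~\cite{Zhou}. Cover~\cite{Cover} found the probability that such a game has a positive value. The limiting probability of feasibility below agrees with his formula, as one expects from lifting tropical polyhedra to ordinary ones, and we do not regard that particular limit as new.

Two earlier ideas are close to our method. Kempe, Kleinberg and Tardos~\cite{KKT} showed that random cascades in a network are equivalent to a model with one random threshold per node. Theorem~\ref{t:replace} is an equivalence of the same kind for tropical cones, and it is proved by replacing one constraint at a time, in the manner of Lindeberg. Mordant~\cite{Mordant} obtained a central limit theorem for the random assignment problem from an exact density of its dual potentials. We also work with potentials, but we need no densities or determinants. The logistic profile that appears in the Appendix is familiar from the assignment problem~\cite{Aldous,Mordant}.

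Section~\ref{s:prel} collects the facts about games that we use and describes the random model. Section~\ref{s:threshold} gives the threshold representation and a criterion for its solvability in large dimension. We apply them to the value of the game in Section~\ref{s:value} and to Problem~\ref{prob:lin} in Section~\ref{s:lin}, where we also compare the result with the experiments of~\cite{PSW}. Problem~\ref{prob:quad} is treated in Section~\ref{s:quad}. The solvability criterion is proved in the Appendix.

\section{Preliminaries}\label{s:prel}

\subsection{Two-sided systems and mean-payoff games}

Matrices $A,B\in\Rmax^{m\times n}$ define a mean-payoff game. Player Min moves from a column $j$ to a row $i$ and pays $-a_{ij}$. Player Max then moves to a column $l$ and receives $b_{il}$. The payoff is the long-run average payment per turn. We put
\[
\chi=\sup\{\mu\in\R\colon\ \mu\otimes A\otimes x\leq B\otimes x\ \text{for some }x\in\R^n\}.
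\]
If there is a move at every node, then $\chi$ is the least value of the game over all initial columns~\cite{AGG,GG}. If all entries are finite, then the value does not depend on the initial column, and it equals $\chi$.

A map $f\colon\R^n\to\R^n$ is \emph{topical} if it is order-preserving and $f(t\otimes x)=t\otimes f(x)$ for all $t\in\R$. We need a special case of the nonlinear Perron--Frobenius theorem of Gaubert and Gunawardena.

\begin{proposition}[\cite{GG}, Theorem 2]\label{p:GG}
Let $f$ be topical. Suppose that, for all $j$ and $k$, we have $f_j(x)\to+\infty$ when $x_k\to+\infty$ and the other coordinates are zero. Then $f(x)=\mu\otimes x$ for some $x\in\R^n$ and $\mu\in\R$.
\end{proposition}

The constraints of Problems~\ref{prob:lin} and~\ref{prob:quad} become homogeneous if we add a variable $x_0$ and replace $x_j$ by $x_j-x_0$. They then read $A\otimes x\leq B\otimes x$, where $A=(b\ \,U)$ and $B=(d\ \,V)$ have columns $0,\dots,n$.

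In both problems $\lambda^*$ denotes the optimal value, with $\lambda^*=+\infty$ if the problem is infeasible. The epigraph of the objective over the feasible set is a finite union of ordinary polyhedra. Hence, for real $\lambda$, we have $\lambda^*\leq\lambda$ exactly when some feasible point has objective value at most $\lambda$.

\subsection{Random data}

All entries of $A,B,C,p,q^-$ are independent copies of a random variable $\omega$ with values in $\Rmax$. We always assume that $F(z)=\PP(\omega\geq-z)$ is continuous on $\R$, and we put
\[
\Lambda(z)=-\log(1-F(z))\in[0,+\infty],\qquad\Lambda(-\infty)=0 .
\]
Most of the limit laws use the condition
\begin{equation}\label{e:U}
\omega\leq0\quad\text{and}\quad F(z)=z+O(z^2)\ \text{ as }z\downarrow0. \tag{U}
\end{equation}

Applying one increasing affine map to all entries applies the same map to $\lambda^*$ and $\theta$. Suppose that $\omega$ is uniform on $[-M,M]$ with a fixed probability $\pi>0$, and is $-\infty$ otherwise. Then $\pi(\omega-M)/(2M)$ satisfies~\eqref{e:U}. So this condition covers the continuous versions of both the dense and the sparse instances of~\cite{PSW}.

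In Sections~\ref{s:value}--\ref{s:quad} we assume that
\begin{equation}\label{e:window}
n\to\infty,\qquad (m-n)/\sqrt n\to\gamma\in\R ,
\end{equation}
and $W$ denotes a normal variable with mean $-\gamma$ and variance $2$. We write $\Phi$ for the standard normal distribution function and $z_+$ for $\max(z,0)$. ``With high probability'' means with probability tending to $1$, and $o_{\PP}(1)$ is a term that tends to $0$ in probability.

\section{Threshold representation of random two-sided systems}\label{s:threshold}

\subsection{Replacement of random constraints}

By a \emph{cone} we mean a closed, possibly empty set $K\subseteq\R^D$ that contains $z\oplus z'$ and $t\otimes z$ whenever $z,z'\in K$ and $t\in\R$. Intersections of cones are cones. We say that a closed set $K$ has \emph{type $k$} if
\[
z\in K\ \text{ and }\ z'_l-z'_k\geq z_l-z_k\ \text{for all }l\quad\text{imply}\quad z'\in K .
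\]
Such a set is a cone. Indeed, if $z,z'\in K$ and $z_k\geq z'_k$, then $z\oplus z'$ dominates $z$ and has the same $k$th coordinate.

Random closed sets are understood in the usual sense~\cite{Molchanov}, so that nonemptiness of a finite intersection of them is an event.

\begin{theorem}\label{t:replace}
Let $K_1,\dots,K_N$ be independent random closed subsets of $\R^D$, and let $K'_1,\dots,K'_N$ be another such family. Suppose that, for each $r$, the sets $K_r$ and $K'_r$ have the same nonrandom type and
\[
\PP(z\in K_r)=\PP(z\in K'_r)\qquad\text{for every }z\in\R^D.
\]
Then, for every nonrandom cone $K_0$,
\[
\PP(K_0\cap K_1\cap\dots\cap K_N\neq\emptyset)=\PP(K_0\cap K'_1\cap\dots\cap K'_N\neq\emptyset).
\]
\end{theorem}

\begin{proof}
First let $N=1$, let $k$ be the type, and assume that $K_0\neq\emptyset$. For large $l$, the set $\{z\in K_0\colon z_k=0\}\cap[-l,l]^D$ is nonempty, compact and closed under $\oplus$. It therefore has a greatest element $z^{(l)}$. These points are nonrandom and nondecreasing in $l$, and every $z\in K_0$ with $z_k=0$ lies below one of them.

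Since $K_1$ has type $k$, the events $\{z^{(l)}\in K_1\}$ increase to the event $\{K_0\cap K_1\neq\emptyset\}$. Thus
\[
\PP(K_0\cap K_1\neq\emptyset)=\lim_{l\to\infty}\PP(z^{(l)}\in K_1),
\]
and the right-hand side is the same for $K'_1$.

For general $N$, take the two families independent of each other. Condition on $K'_1,\dots,K'_{r-1},K_{r+1},\dots,K_N$. Their intersection with $K_0$ is a cone, so the case $N=1$ allows us to replace $K_r$ by $K'_r$. Doing this for $r=1,\dots,N$ proves the claim.
\end{proof}

For a topical map $f$, the set $\{z\colon\mu+z_k\leq f_k(z)\}$ has type $k$. So the theorem applies to every random topical map with independent coordinates, including Shapley operators of stochastic games. The probability that $\mu\otimes z\leq f(z)$ is solvable depends only on the laws of the real variables $f_k(z)$, taken one at a time.

\subsection{The threshold system}

Let $A,B$ be random $m\times n$ matrices and let $C$ be a random $n\times n$ matrix. For $\mu\in\R$ and $\lambda\in\R\cup\{+\infty\}$, consider the following system in $x\in\R^n$ and $y\in\R^m$:
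\begin{equation}\label{e:S}
\mu\otimes A\otimes x\leq y\leq B\otimes x,\qquad c_{kj}+x_j\leq\lambda+x_k\quad(k\neq j).
\end{equation}
The vector $y$ can be eliminated unless some row of $B$ has no finite entry. This cannot happen if $\omega$ is finite, and it has probability $o(1)$ under~\eqref{e:U} and~\eqref{e:window}. We ignore it in the limit theorems.

Let $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_n$ be independent exponential variables with mean $1$. The \emph{threshold system} is
\begin{equation}\label{e:T}
\begin{aligned}
\sum_j\Lambda(x_j-y_i)&\geq\xi_i&&(i=1,\dots,m),\\
\sum_i\Lambda(x_j-y_i+\mu)+\sum_{k\neq j}\Lambda(x_j-x_k-\lambda)&\leq\eta_j&&(j=1,\dots,n).
\end{aligned}
\end{equation}
We call these the row and column inequalities, and we put
\[
\Xi=\sum_i\xi_i,\qquad H=\sum_j\eta_j,\qquad\Delta_n=\frac{H-\Xi}{\sqrt n}.
\]
Under~\eqref{e:window} we have $\Delta_n\Rightarrow W$.

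\begin{theorem}\label{t:exact}
For all $m,n,\mu,\lambda$ and every nonrandom cone $K\subseteq\R^n$, systems~\eqref{e:S} and~\eqref{e:T} have a solution with $x\in K$ with the same probability.
\end{theorem}

\begin{proof}
Split~\eqref{e:S} into $m+n$ constraints. The constraint of row $i$ is $y_i\leq\max_j(b_{ij}+x_j)$. It defines a set whose type is the coordinate $y_i$. A fixed point $(x,y)$ violates it with probability
\[
\prod_j\bigl(1-F(x_j-y_i)\bigr)=\exp\Bigl(-\sum_j\Lambda(x_j-y_i)\Bigr).
\]
The constraint of column $j$ consists of $\mu+a_{ij}+x_j\leq y_i$ for all $i$ and $c_{kj}+x_j\leq\lambda+x_k$ for all $k\neq j$. Its type is the coordinate $x_j$. As $F$ is continuous, a fixed point satisfies it with probability
\[
\exp\Bigl(-\sum_i\Lambda(x_j-y_i+\mu)-\sum_{k\neq j}\Lambda(x_j-x_k-\lambda)\Bigr).
\]
These constraints involve disjoint sets of entries, so they are independent.

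The inequalities of~\eqref{e:T} define independent closed sets of the same types, and they contain each fixed point with the same probabilities. It remains to apply Theorem~\ref{t:replace} with $K_0=K\times\R^m$.
\end{proof}

\begin{example}
Let the entries have the Gumbel law $\PP(\omega\leq t)=\exp(-e^{-t})$, so that $\Lambda(z)=e^z$, and let $\lambda=+\infty$. Summing the inequalities of~\eqref{e:T} shows that $e^\mu\,\Xi\leq H$ is necessary for solvability. It is also sufficient, since we can take $x_j=\log\eta_j$ and $y_i=\log(H/\xi_i)$. Thus, for all $m$ and $n$, the value of the game is distributed exactly as $\log(H/\Xi)$.
\end{example}

For other distributions we need a way to show that there is no solution.

\begin{proposition}[Infeasibility certificate]\label{p:cert}
If some point $(\bar x,\bar y)$ violates all $m+n$ inequalities of~\eqref{e:T}, then~\eqref{e:T} has no solution.
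\end{proposition}

\begin{proof}
Suppose that $(x,y)$ is a solution. After adding a constant to all its coordinates, we have $(x,y)\leq(\bar x,\bar y)$ with equality in some coordinate. The inequality whose type is that coordinate then holds at $(\bar x,\bar y)$, a contradiction.
\end{proof}

\subsection{Solvability in large dimension}

For $\mu=0$ and $\lambda=+\infty$, summation shows that~\eqref{e:T} can be solvable only if $\Delta_n\geq0$. The next result says how large $\Delta_n$ has to be for nearby values of the parameters. Its proof is given in the Appendix.

\begin{proposition}\label{p:main}
Assume~\eqref{e:U} and $m=n+O(\sqrt n)$. Let $\mu=\mu_n$ and $\lambda=\lambda_n$ be nonrandom, with $n^{3/2}\mu_n\to\alpha\in\R$. Suppose that either $\lambda_n=+\infty$, in which case put $\beta=0$, or
\[
n\lambda_n-\tfrac12\log n-\log\log n\to t\in\R,
\]
in which case put $\beta=e^{-t}/2$. Then for every $\varepsilon>0$ the following implications hold with high probability.
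\begin{enumerate}[(i)]
\item If $\Delta_n>\alpha/2+\beta+\varepsilon$, then~\eqref{e:T} has a solution all of whose coordinates lie in an interval of length $5n^{-1}\log n$.
\item If $\Delta_n<\alpha/2+\beta-\varepsilon$, then~\eqref{e:T} has no solution.
\end{enumerate}
\end{proposition}

If~\eqref{e:window} also holds, then this proposition and Theorem~\ref{t:exact} give
\begin{equation}\label{e:master}
\PP\bigl(\text{\eqref{e:S} is solvable}\bigr)\to\PP(W>\alpha/2+\beta).
\end{equation}
Replacing $n$ by $n+1$ does not change $\alpha$, $\beta$ or $\gamma$. In particular, Problems~\ref{prob:lin} and~\ref{prob:quad} are feasible with probability tending to $\PP(W>0)=\Phi(-\gamma/\sqrt2)$.

\section{The value of a random game}\label{s:value}

\begin{theorem}\label{t:value}
Assume~\eqref{e:window}.
\begin{enumerate}[(i)]
\item If the entries satisfy~\eqref{e:U}, then $n^{3/2}\chi\Rightarrow2W$.
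\item If the entries are standard normal, then $\sqrt{2n\log n}\,\chi\Rightarrow W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda=+\infty$. System~\eqref{e:S} is solvable for $\mu<\chi$ and unsolvable for $\mu>\chi$. Part (i) therefore follows from~\eqref{e:master} with $\mu=\alpha n^{-3/2}$.

In part (ii), $\Lambda(z)=-\log(1-\Phi(z))$ is an increasing bijection from $\R$ to $(0,\infty)$. For $x\in\R^n$, define $y$ and then $f(x)$ by
\[
\sum_j\Lambda(x_j-y_i)=\xi_i,\qquad\sum_i\Lambda(f_j(x)-y_i)=\eta_j .
\]
The map $f$ is topical. Since $y_i\geq x_k-\Lambda^{-1}(\xi_i)$ for all $i$ and $k$, it satisfies the hypothesis of Proposition~\ref{p:GG}. Hence there are $x$, $y$ and $\mu^*$ for which~\eqref{e:T} holds with equalities at $\mu=\mu^*$.

This point solves~\eqref{e:T} for all $\mu\leq\mu^*$. For $\mu>\mu^*$, increasing every $y_i$ by $(\mu-\mu^*)/2$ gives an infeasibility certificate. By Theorem~\ref{t:exact}, $\chi$ has the same law as $\mu^*$.

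Put $z_{ij}=x_j-y_i+\min(0,\mu^*)$ and $M(s)=\sum_{i,j}\Lambda(z_{ij}+s)$. Then $\mu^*$ has the sign of $H-\Xi$, and
\begin{equation}\label{e:M}
M(0)=\min(\Xi,H),\qquad M(|\mu^*|)=\max(\Xi,H).
\end{equation}
The matrix $(\Lambda(z_{ij}))$ has row sums at most $\xi_i$ and column sums at most $\eta_j$. With high probability all these sums are at most $2\log n$, and both $\Xi$ and $H$ equal $n+O(n^{2/3})$. We work on this event.

Let $\nu=\sqrt{2\log n}$. We first show that all $z_{ij}\leq-(1-o(1))\nu$. Put $k=\lceil n/(10\log n)\rceil$, and delete the $k$ rows with the smallest $y_i$ and the $k$ columns with the largest $x_j$. The remaining entries of the matrix sum to at least $n/2$. The largest of them lies in the remaining row $i'$ with the smallest $y_i$ and the remaining column $j'$ with the largest $x_j$. Hence $\Lambda(z_{i'j'})\geq1/(2m)$.

On the other hand, every row $i$ of the full matrix has $k$ entries that are at least $\Lambda(z_{ij'})$. So $\Lambda(z_{ij'})\leq2k^{-1}\log n$, and the same bound holds for every $\Lambda(z_{i'j})$. Since $\log\Lambda(z)\sim-z^2/2$ as $z\to-\infty$, we obtain
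\[
z_{ij}=z_{ij'}+z_{i'j}-z_{i'j'}\leq-(1-o(1))\nu .
\]

Now let $s\in[0,1]$ and fix $\varepsilon>0$. Both $\Lambda(z)$ and $\Lambda'(z)$ are at most $e^{-z^2/2}$ for $z\leq-1$. Thus the terms with $z_{ij}+s<-(1+\varepsilon)\nu$ contribute $o(n)$ to $M(s)$ and to $M'(s)$, whereas $M(s)\geq n/2$. For the other terms we use $\Lambda'(z)/\Lambda(z)\sim|z|$ as $z\to-\infty$. As $\varepsilon$ is arbitrary, $(\log M)'=(1+o(1))\nu$ uniformly on $[0,1]$.

Since $\log(H/\Xi)=o(1)$, it follows from~\eqref{e:M} that $|\mu^*|<1$ and
\[
\nu\mu^*=(1+o(1))\log(H/\Xi).
\]
Finally, $\sqrt n\log(H/\Xi)\Rightarrow W$.
\end{proof}

\section{Pseudolinear optimization}\label{s:lin}

\subsection{The limit law}

Let $R$ be independent of $W$, with $\PP(R>r)=e^{-r^2/2}$ for $r\geq0$.

\begin{theorem}\label{t:lin}
Assume~\eqref{e:U} and~\eqref{e:window}. Conditioned on feasibility of Problem~\ref{prob:lin}, the variable $-2\sqrt n\,\lambda^*$ converges in distribution to $\min(R,W)$ conditioned on $W>0$. Moreover,
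\begin{equation}\label{e:P}
\PP(\lambda^*=\theta\mid\text{feasible})\to P(\gamma):=1-\frac{e^{-\gamma^2/6}\,\Phi(-\gamma/\sqrt6)}{\sqrt3\,\Phi(-\gamma/\sqrt2)} .
\end{equation}
For $m=n$ this limit is $1-1/\sqrt3$.
\end{theorem}

\begin{proof}
We have $p_j\leq0\leq q_j$ and $\theta=-S/2$, where $S=\min_j(q_j-p_j)$. By~\eqref{e:U}, $\PP(q_j-p_j\leq z)\sim z^2/2$ as $z\downarrow0$, so $\sqrt n\,S\Rightarrow R$.

Fix $r\in(0,+\infty]$ and put $\tau=\min(S,r/\sqrt n)$, which is finite with high probability. In homogeneous variables, the objective is at most $-\tau/2$ exactly on the cone
\[
K=\{x\colon\ p_j+\tau/2\leq x_j-x_0\leq q_j-\tau/2,\ \ j=1,\dots,n\}.
\]
With the normalization $x_0=-\tau/2$, these conditions become
\begin{equation}\label{e:box}
p_j\leq x_j\leq q_j-\tau .
\end{equation}
Consider~\eqref{e:T} with columns $0,\dots,n$, with $\mu=0$ and $\lambda=+\infty$, and with thresholds independent of $p$ and $q$. Let $E$ be the event that it has a solution with $x\in K$. Theorem~\ref{t:exact}, applied conditionally on $p$ and $q$, allows us to replace the event $\lambda^*\leq-\tau/2$ by $E$. We show that $E$ differs from $\{\Delta_n>\sqrt n\,\tau\}$ by an event of vanishing probability.

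Let $J^{\pm}=\{j\geq1\colon q_j\leq\tau\pm n^{-3/4}\}$. For fixed $v\geq0$, consider the number of indices with $q_j\leq v/\sqrt n$ and the sum of the corresponding $\eta_j$. By Chebyshev's inequality both equal $\sqrt n\,(v+o_{\PP}(1))$, and by monotonicity this is uniform for bounded $v$. Since $\sqrt n\,\tau$ is bounded in probability,
\begin{equation}\label{e:J}
\frac{|J^\pm|}{\sqrt n}=\sqrt n\,\tau+o_{\PP}(1),\qquad
\frac1{\sqrt n}\sum_{j\in J^\pm}\eta_j=\sqrt n\,\tau+o_{\PP}(1).
\end{equation}

\textbf{Necessity.} The number of indices $l$ with $p_l\geq-n^{-3/4}$ and $\eta_l\leq n^{-1/5}$ is binomial with mean $(1+o(1))n^{1/20}$. So such an $l$ exists with high probability. Let $(x,y)$ be a solution that satisfies~\eqref{e:box}. For $j\in J^-$ we have $x_j\leq-n^{-3/4}\leq x_l$, and hence
\[
\sum_i\Lambda(x_j-y_i)\leq\sum_i\Lambda(x_l-y_i)\leq n^{-1/5}.
\]
Summing all the inequalities gives $\Xi\leq H-\sum_{j\in J^-}\eta_j+n^{-1/5}|J^-|$. By~\eqref{e:J}, we have $\Delta_n\geq\sqrt n\,\tau-o_{\PP}(1)$ on $E$.

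\textbf{Sufficiency.} Suppose that $\Delta_n>\sqrt n\,\tau+\varepsilon$. Delete the columns in $J^+\cup\{0\}$. Given $p$ and $q$, what remains is a threshold system with a nonrandom number of columns. Proposition~\ref{p:main} holds for every sequence of sizes with $m-n=O(\sqrt n)$, so it holds uniformly when $|m-n|/\sqrt n$ is bounded. By~\eqref{e:J}, with high probability the remaining system has a solution, which we can translate so that all its coordinates lie in $[0,n^{-3/4}]$. The remaining columns then satisfy~\eqref{e:box}.

Now put $x_0=-\tau/2$ and $x_j=\min(0,q_j-\tau)$ for $j\in J^+$. As $\tau\leq S$, condition~\eqref{e:box} holds for these $j$ too. The restored coordinates are at most $0$, and all $y_i\geq0$. So they contribute zero to every sum in~\eqref{e:T}, and $E$ occurs.

Since $(\Delta_n,\sqrt n\,S)\Rightarrow(W,R)$ and $\varepsilon$ is arbitrary, the claim about $E$ follows. For finite $r$, using $\lambda^*\geq-S/2$, we get
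\[
\PP(-2\sqrt n\,\lambda^*\geq r)=\PP(\sqrt n\,S\geq r,\ E)+o(1)\to\PP(\min(R,W)\geq r).
\]
Dividing by the probability of feasibility, which tends to $\PP(W>0)$, proves the first assertion.

For $r=+\infty$ we get $\PP(\lambda^*=\theta)\to\PP(W>R)$. Completing the square gives
\begin{align*}
\PP(W>R)&=\int_0^\infty\bigl(1-e^{-w^2/2}\bigr)\frac{e^{-(w+\gamma)^2/4}}{\sqrt{4\pi}}\,dw\\
&=\Phi\Bigl(-\frac{\gamma}{\sqrt2}\Bigr)-\frac{e^{-\gamma^2/6}}{\sqrt3}\,\Phi\Bigl(-\frac{\gamma}{\sqrt6}\Bigr),
\end{align*}
and~\eqref{e:P} follows.
\end{proof}

\subsection{Comparison with numerical experiments}

The table compares~\eqref{e:P}, evaluated at $\gamma=(m-n)/\sqrt n$, with the frequencies reported in~\cite[Section~6.2]{PSW}.
\begin{center}
\begin{tabular}{lccc}
\hline
Dimensions & $\gamma$ & $P(\gamma)$ & Reported in~\cite{PSW}\\
\hline
$m=n\leq400$ & $0$ & $42.3\%$ & $41\%$\\
$m=50$, $n=35$ & $2.54$ & $19\%$ & $15$--$20\%$\\
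$m=50$, $n=90$ & $-4.22$ & $97\%$ & almost $100\%$\\
\hline
\end{tabular}
\end{center}
The limit depends neither on the range of the entries nor on the proportion of finite ones. This agrees with the behaviour observed in~\cite{PSW} for rectangular systems.

\section{Pseudoquadratic optimization}\label{s:quad}

The pseudoquadratic term bounds all the differences $x_j-x_k$. It is then no longer possible to move some variables far below the others, as we did in the proof of Theorem~\ref{t:lin}, and the optimal value has a different scale.

\begin{theorem}\label{t:quad}
Assume~\eqref{e:U} and~\eqref{e:window}. Conditioned on feasibility of Problem~\ref{prob:quad}, the variable
\[
n\lambda^*-\tfrac12\log n-\log\log n
\]
converges in distribution to $-\log(2W)$ conditioned on $W>0$.
\end{theorem}

\begin{proof}
In the homogeneous variables $x_0,\dots,x_n$ the objective is $x^-\otimes\widehat C\otimes x$, where
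\[
\widehat C=\begin{pmatrix}-\infty&q^-\\ p&C\end{pmatrix}.
\]
The off-diagonal entries of $\widehat C$ are independent copies of $\omega$, and its diagonal entries are nonpositive. So for $\lambda>0$ we have $\lambda^*\leq\lambda$ exactly when~\eqref{e:S} is solvable with $\mu=0$ and with $\widehat C$ in place of $C$.

Take $\lambda=(\frac12\log n+\log\log n+t)/n$. By~\eqref{e:master},
\[
\PP(\lambda^*\leq\lambda)\to\PP(W>e^{-t}/2)=\PP\bigl(W>0,\ -\log(2W)<t\bigr).
\]
It remains to divide by the probability of feasibility.
\end{proof}

Under~\eqref{e:U}, the unconstrained minimum of the pseudoquadratic objective is at most $0$, as the point $x=0$ shows. By Theorem~\ref{t:quad}, $\lambda^*>0$ with high probability. Thus the lower bound from which the bisection method of~\cite{PSW} starts is optimal with probability tending to $0$ for Problem~\ref{prob:quad}, in contrast with~\eqref{e:P}.

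\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Proof of Proposition~\ref{p:main}}

Near zero, $\Lambda(z)$ is close to $z_+$. We first solve the threshold system with this linear function and with balanced thresholds. We then choose those thresholds so that the resulting point is either a solution of~\eqref{e:T} or an infeasibility certificate.

Throughout, $\delta=n^{-1/25}$, $r_0=n^{-9/10}$, and $n$ is large. The terms $O(\cdot)$ and $o(\cdot)$ have nonrandom bounds that are uniform in all indices and arguments. We use the function $L(t)=\log(1+e^t)$, which satisfies
\begin{equation}\label{e:L}
L'=1-e^{-L},\qquad\frac1{1+L}\leq(\log L)'\leq1,\qquad0\leq(\log L')'\leq1 .
\end{equation}

\subsection{The balanced system}

\begin{lemma}\label{l:good}
With high probability, the following statements hold.
\begin{enumerate}[(a)]
\item All $\xi_i$ and $\eta_j$ are at most $1.01\log n$, and all $\eta_j$ are at least $n^{-1.1}$.
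\item For $0\leq r\leq\log(4/r_0)$, both $\#\{i\colon\xi_i>r\}$ and $\sum_i(\xi_i-r)_+$ equal $(1+O(\delta))\,ne^{-r}$.
\item For $r\geq r_0/4$, both $\#\{j\colon\eta_j\leq r\}$ and $\sum_j\min(\eta_j,r)$ equal $(1+O(\delta))\,n(1-e^{-r})$.
\item The $\eta_j$ that exceed $\frac14\log n$ sum to at most $\delta n$. Those that do not exceed $n^{-1/4}$ sum to at most $n^{3/5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a union bound, and (d) is Markov's inequality.

Apply Bernstein's inequality at the quantiles of orders $k/n$, and use monotonicity between them. With high probability, for every half-line, the number of $\xi_i$ (or $\eta_j$) in it differs from its mean by $O(\sqrt{n\pi\log n}+\log n)$, where $\pi$ is the probability of the half-line. In (b) and (c) we have $n\pi\geq n^{1/10}/5$, which gives the estimates of the counts.

Next, $\sum_i(\xi_i-r)_+=\int_r^\infty\#\{i\colon\xi_i>s\}\,ds$ and $\sum_j\min(\eta_j,r)=\int_0^r\#\{j\colon\eta_j>s\}\,ds$. By (a), the integrands vanish for $s>1.01\log n$. So these sums differ from their means by $O(\sqrt{ne^{-r}\log n}+\log^2n)$ and $O(\min(r,\log n)\sqrt{n\log n})$, respectively. Both relative errors are $O(\delta)$.
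\end{proof}

\begin{lemma}\label{l:profile}
Suppose that (a)--(d) hold, and let $\zeta_1,\dots,\zeta_n$ satisfy
\begin{equation}\label{e:Z}
\begin{gathered}
\sum_j\zeta_j=\Xi,\qquad\eta_j/3\leq\zeta_j\leq2\eta_j,\\
\zeta_j=(1+O(n^{-1/4}))\,\eta_j\quad\text{whenever }\eta_j\leq\tfrac14\log n .
\end{gathered}
\end{equation}
Then there are $x\in\R^n$ and $y\in\R^m$ such that, with
\[
u(t)=\frac1n\sum_i(t-y_i)_+,\quad v(t)=\frac1n\sum_j(t-x_j)_+,\quad w(t)=\frac1n\sum_j(x_j-t)_+,
\]
the following hold:
\begin{enumerate}[(i)]
\item $w(y_i)=\xi_i$ and $u(x_j)=\zeta_j$ for all $i$ and $j$;
\item $\varphi=L^{-1}\circ u$ satisfies $\varphi(0)=0$, and $\varphi'=1+O(\delta)$ almost everywhere on the half-line $\{u\geq r_0/2\}$;
\item all $x_j$ and $y_i$ lie in $[-1.03\log n,\,3\log n]$;
\item $v(t)=(1+O(\delta))\,u(t)+O(r_0\log n)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first check that (c) holds for $\zeta$ in place of $\eta$ when $r\geq r_0/2$. If $r\leq\frac1{12}\log n$, then $\zeta_j\leq r$ implies $\eta_j\leq\frac14\log n$. So $\#\{j\colon\zeta_j\leq r\}$ lies between the counts for $\eta$ at the levels $(1\pm O(n^{-1/4}))r$. For larger $r$ the estimate follows by monotonicity, because $n^{-1/12}\leq\delta$.

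In $\sum_j\min(\eta_j,r)$, the terms with $\eta_j\leq\frac14\log n$ change by a factor $1+O(n^{-1/4})$. The other terms do not change if $r\leq1$, and by (d) they change by at most $\delta n$ in total if $r>1$.

\textbf{Part (i).} Consider the function
\[
\sum_{i,j}\Bigl(\frac{(x_j-y_i)_+^2}{2n}-\frac{\xi_i\zeta_j}{\Xi}\,(x_j-y_i)\Bigr).
\]
Each summand tends to $+\infty$ as $|x_j-y_i|\to\infty$, so the minimum is attained. The first-order conditions are exactly (i). We translate $(x,y)$ so that $u(0)=\log2$, which means that $\varphi(0)=0$.

\textbf{Part (ii).} The functions $u$ and $w$ are strictly monotone where they are positive. So $y_i<t$ is equivalent to $\xi_i>w(t)$, and $x_j\leq t$ is equivalent to $\zeta_j\leq u(t)$. Hence, almost everywhere,
\begin{equation}\label{e:der}
nu'(t)=\#\{i\colon\xi_i>w(t)\},\qquad nv'(t)=\#\{j\colon\zeta_j\leq u(t)\}.
\end{equation}
Evaluating $n^{-1}\sum_{i,j}(\min(x_j,t)-y_i)_+$ by columns and by rows gives the identity
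\[
\sum_j\min(\zeta_j,u(t))=\sum_i(\xi_i-w(t))_+ .
\]
If $u(t)\geq r_0/2$, then the left-hand side is $(1+O(\delta))\,n(1-e^{-u(t)})\geq nr_0/3$. By (b) this forces $w(t)\leq\log(4/r_0)$. Then, by (b) and~\eqref{e:der}, the right-hand side is $(1+O(\delta))\,nu'(t)$. Therefore
\begin{equation}\label{e:ode}
u'=(1+O(\delta))(1-e^{-u})\qquad\text{on }\{u\geq r_0/2\}.
\end{equation}
Since $\varphi'=u'/(1-e^{-u})$, this proves (ii).

\textbf{Part (iii).} All $\xi_i$ and $\zeta_j$ are positive, so all coordinates lie between $\min_iy_i$ and $\max_jx_j$. The upper bound follows from (ii) and $\zeta_j\leq2.02\log n$. By (ii) and (c), all but $o(n)$ of the $x_j$ are at least $-0.01\log n$. Hence
\[
1.01\log n\geq\xi_i=w(y_i)\geq(1-o(1))(-0.01\log n-y_i)_+,
\]
which gives the lower bound.

\textbf{Part (iv).} Let $u(t_0)=r_0$. Only $O(nr_0)$ of the $x_j$ are at most $t_0$, so (iii) gives $v(t_0)=O(r_0\log n)$. This settles the case $t\leq t_0$. For $t\geq t_0$, equations~\eqref{e:der} and~\eqref{e:ode} together with (c) give $v'=(1+O(\delta))u'$, and we integrate.
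\end{proof}

\subsection{Construction of the solution and of the certificate}

Fix $\varepsilon\in(0,1)$ and a sign $\sigma$. We take $\sigma=1$ to construct a solution and $\sigma=-1$ to construct a certificate. Put
\[
N=n(1-\sigma n^{-3/4}),\qquad s=N\mu_n,\qquad h=N\lambda_n,
\]
\[
s'=s+\sigma\varepsilon n^{-1/2},\qquad h'=h-\sigma\varepsilon .
\]
If $\lambda_n=+\infty$, all terms below that involve $h$ or $h'$ are zero. We have $h,h'\geq\frac12\log n$, and
\[
\sqrt n\,s'\to\alpha+\sigma\varepsilon,\qquad\sqrt n\,h'e^{-h'}\to\beta e^{\sigma\varepsilon}.
\]

\textbf{Step 1: choice of $\zeta$.} Define
\[
G(r)=L\bigl(L^{-1}(r)+s'\bigr)+L\bigl(L^{-1}(r)-h'\bigr),\qquad r>0 .
\]
The second summand equals $\log(1+e^{-h'}(e^r-1))$. By~\eqref{e:L}, $G$ is an increasing bijection of $(0,\infty)$ with $G'\geq1/2$, and
\begin{equation}\label{e:G}
e^{-|s'|}\leq G(r)/r\leq e^{|s'|}+\min(1,e^{r-h'}).
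\end{equation}
Let $g=G^{-1}$. The substitution $z=e^r-1$ gives
\begin{align*}
\EE\,g(\eta_1)&=\int_0^\infty e^{-G(r)}\,dr=\int_0^\infty\frac{dz}{(1+z)(1+e^{s'}z)(1+e^{-h'}z)}\\
&=\frac{s'}{e^{s'}-1}-e^{-h'}\int_0^\infty\frac{z\,dz}{(1+z)(1+e^{s'}z)(1+e^{-h'}z)},
\end{align*}
where the first fraction is read as $1$ if $s'=0$. The last integral is $(1+o(1))h'$. Consequently,
\[
\sqrt n\,\EE(\eta_1-g(\eta_1))\to(\alpha+\sigma\varepsilon)/2+\beta e^{\sigma\varepsilon}.
\]
Also $\EE(\eta_1-g(\eta_1))^2\to0$, by~\eqref{e:G} and dominated convergence. By Chebyshev's inequality, $n^{-1/2}\sum_j(\eta_j-g(\eta_j))$ converges in probability to the same limit.

Now put
\[
e_j=\eta_j\bigl(\varepsilon n^{-1/2}+n^{-1/4}\,\mathbf 1\{\eta_j\leq n^{-1/4}\}\bigr),\qquad
\zeta_j=\kappa\,g(\eta_j-\sigma e_j),
\]
where $\kappa$ is chosen so that $\sum_j\zeta_j=\Xi$. By (d), $\sum_je_j\leq2\varepsilon\sqrt n$ with high probability. Since $g$ is $2$-Lipschitz, with high probability
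\begin{equation}\label{e:balance}
\Bigl|\frac1{\sqrt n}\Bigl(\sum_jg(\eta_j-\sigma e_j)-\Xi\Bigr)-\Bigl(\Delta_n-\frac\alpha2-\beta\Bigr)\Bigr|\leq(5+2\beta)\varepsilon .
\end{equation}
As $\Delta_n$ is bounded in probability, we also have $|\kappa-1|\leq n^{-1/4}$ with high probability. We work on these events and on that of Lemma~\ref{l:good}. Then~\eqref{e:G} implies~\eqref{e:Z}, and we take $x$ and $y$ from Lemma~\ref{l:profile}.

From now on suppose that
\begin{equation}\label{e:hyp}
\sigma(\Delta_n-\alpha/2-\beta)>(5+2\beta)\varepsilon .
\end{equation}
By~\eqref{e:balance} we have $\sigma(1-\kappa)>0$. Since $G$ is increasing,
\begin{equation}\label{e:slack}
\sigma(\eta_j-G(\zeta_j))\geq e_j\qquad\text{for all }j.
\end{equation}

\textbf{Step 2: the column sums.} Put $\ell_j=u(x_j+s)+v(x_j-h)$. We claim that
\begin{equation}\label{e:claim}
\sigma(G(\zeta_j)-\ell_j)\geq-o(e_j),
\end{equation}
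and we prove this separately for the two summands of $G(\zeta_j)$ and $\ell_j$.

Consider the first summands. If $\zeta_j\geq r_0$, then Lemma~\ref{l:profile}(ii) gives
\[
\varphi(x_j+s)=L^{-1}(\zeta_j)+s+o(n^{-1/2}).
\]
By the choice of $s'$, it follows that $\sigma\bigl(L(L^{-1}(\zeta_j)+s')-u(x_j+s)\bigr)\geq0$.

If $\zeta_j<r_0$, then $u'=O(r_0)$ between $x_j$ and $x_j+s$, by~\eqref{e:ode} and convexity of $u$. So both first summands equal $\zeta_j+O(n^{-1.4})$. This error is $o(e_j)$, because $e_j\geq n^{-1/4}\eta_j\geq n^{-1.35}$ by (a).

Now consider the second summands. If $\eta_j\geq n^{-0.6}$, then $e_j\geq n^{-0.85}$, and so $r_0\log n=o(e_j)$. By Lemma~\ref{l:profile}(ii) and~\eqref{e:L}, we have $x_j=L^{-1}(\zeta_j)+O(\delta\log n)$ and
\[
u(t)=(1+O(\delta\log n))L(t)+O(r_0)\qquad\text{for }t\leq3\log n .
\]
Together with Lemma~\ref{l:profile}(iv), this gives
\[
v(x_j-h)=(1+O(\delta\log n))\,L\bigl(L^{-1}(\zeta_j)-h\bigr)+o(e_j).
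\]
By~\eqref{e:L}, replacing $h$ by $h'$ moves $\log L(L^{-1}(\zeta_j)-h)$ in the direction $\sigma$ by at least $\varepsilon/(1+3\log n)$. This exceeds the relative error $O(\delta\log n)$, as required.

If $\eta_j<n^{-0.6}$, then $x_j\leq-0.6\log n+1$. So $x_j-h<-1.03\log n$, and $v(x_j-h)=0$ by Lemma~\ref{l:profile}(iii). The second summand of $G(\zeta_j)$ is $O(n^{-1/2}\eta_j)=o(e_j)$. This completes the proof of~\eqref{e:claim}.

Adding~\eqref{e:slack} and~\eqref{e:claim}, we obtain
\begin{equation}\label{e:final}
\sigma(\eta_j-\ell_j)\geq e_j/2\geq\tfrac12\varepsilon n^{-1/2}\eta_j\qquad\text{for all }j.
\end{equation}

\textbf{Step 3: return to $\Lambda$.} We evaluate~\eqref{e:T} at the point $(x/N,y/N)$. By Lemma~\ref{l:profile}(iii), its coordinates lie in an interval of length $5n^{-1}\log n$. Thus every argument $z$ of $\Lambda$ has $z_+=O(n^{-1}\log n)$, and~\eqref{e:U} gives $\Lambda(z)=(1+O(n^{-1}\log n))z_+$.

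The left-hand side of row inequality $i$ is therefore
\[
(1+O(n^{-1}\log n))\,\frac nN\,\xi_i=\bigl(1+(\sigma+o(1))n^{-3/4}\bigr)\xi_i .
\]
The left-hand side of column inequality $j$ is $(1+O(n^{-3/4}))\ell_j$, since the term $k=j$ contributes nothing to $v(x_j-h)$.

For $\sigma=1$, these expressions and~\eqref{e:final} show that the point satisfies every inequality of~\eqref{e:T}. For $\sigma=-1$ it violates every inequality, so there is no solution by Proposition~\ref{p:cert}. As $\varepsilon$ in~\eqref{e:hyp} can be taken arbitrarily small, both parts of Proposition~\ref{p:main} follow. \qed

\end{document}
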